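# A Nyquist barrier for valid quadratic estimators of an isotropic variogram

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study semivariogram estimators that are linear combinations of squared differences, with weights depending only on the sites, and that are valid for every data vector. A stationary isotropic Gaussian process on $\mathbb R^d$, $d\ge2$, is observed at $n$ independent sites with a bounded density, in a region of size $\lambda$. The mean spacing is $\delta=\lambda n^{-1/d}$. On a lag interval away from the origin, and for smoothness $\beta\ge(d-1)/2$, every such estimator has worst-case integrated squared error of order at least $(\delta^{-1}+\log n)^{-2\beta}$. A matching construction shows that the minimax rate of this class is $\lambda^{-d}+\delta^{2\beta}$, provided that $d\le4$, $\delta\le1/\log n$ and the sampling density is bounded below on a cube. The best choice of $\lambda$ then gives only the $d$-variate regression rate $n^{-2\beta/(2\beta+d)}$. In particular, for $2\le d\le5$, no valid estimator of this kind retains the rate $n^{-4/5}$ of the isotropic kernel estimator for all three times differentiable semivariograms.

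*MSC:* primary 62G05; secondary 62M30, 62C20

*Keywords:* Conditionally negative definite; Isotropy; Minimax lower bound; Quadratic estimator; Random design; Variogram

## 1. Introduction

Consider a random process $\{Z(x):x\in\mathbb R^d\}$ with constant mean and isotropic semivariogram $\gamma$, so that $\operatorname{Var}[Z(x)-Z(y)]=2\gamma(|x-y|)$. Many estimators of $\gamma$, based on data at sites $x_1,\dots,x_n$, have the form

$$\hat\gamma(s)=\sum_{i<j}w_{ij}(s)\,(Z(x_i)-Z(x_j))^2, \tag{1}$$

where the weights may have either sign and depend on the sites but not on the observed values. We call these estimators *quadratic*. They include the empirical semivariogram and its kernel and local polynomial versions. To be used in kriging, an estimate must also be *valid*, that is, conditionally negative definite.

On a lattice the two properties are compatible at little cost, as the tapered estimator of Dahlhaus and Künsch (1987) shows. At irregular sites, validity is usually imposed in a nonlinear way. Shapiro and Botha (1991) fit a mixture with nonnegative coefficients. Hall et al. (1994) and Hall and Patil (1994) truncate a Fourier transform, and Wang and Ghosh (2023) maximize a likelihood over a sieve. Bilchouris and Olenko (2024) review these methods.

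García-Soidán et al. (2004) analyse the isotropic kernel estimator for random sites in a region of volume $\lambda^d\asymp n^{4/5}$. They obtain a mean squared error of order $n^{-4/5}$ in every dimension. Their Theorem 3.10 and Remark 3.11 carry this order over to a least-squares version of the Shapiro–Botha fit, proposed as a valid estimator. That fit, their formula (16), has no sign constraints, so it is quadratic when its tuning depends only on the sites. This raises the question of how accurate a valid quadratic estimator can be.

We show that such an estimator cannot resolve all frequencies up to a large multiple of $\delta^{-1}+\log n$. Up to a constant, $\delta^{-1}$ is the Nyquist frequency of a lattice with the same density as the sites. Random sampling is known to avoid aliasing (Shapiro and Silverman, 1960), and kernel estimators resolve much higher frequencies. Requiring both (1) and validity removes this advantage. For $d\le4$ and $\delta\le1/\log n$, we construct an estimator showing that the resulting lower bound is sharp. In the setting of García-Soidán et al., with three derivatives, the best rate is $n^{-3/5}$ in the plane and $n^{-2/5}$ in space.

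The closest earlier results that we know concern other questions. LaMotte (1973) determines when a nonnegative quadratic estimator of variance components can be unbiased. Landau (1967) gives the density needed for stable sampling of band-limited functions. Subba Rao (2018) builds nonnegative definite covariance estimators from the periodogram of irregular data. Our bound does not restrict a covariance estimator at nonzero lags alone, because its value at the origin may be inflated, whereas that value enters the semivariogram at every lag. We are not aware of an earlier risk lower bound for valid quadratic estimators under random sampling.

Section 2 contains the assumptions, and Section 3 the results. Section 4 compares the rates and states the limits of the results. The proofs are in Section 5.

## 2. Notation and technical details

Fix $d\ge2$, $\nu=(d-1)/2$, a smoothness index $\beta\ge\nu$ and a lag interval $R=[a,b]$ with $0<a<b$. The following conditions are assumed throughout.

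(H1) The bounded set $D_0\subset\mathbb R^d$ contains a cube $\Delta_0$. The density $p_0$ on $D_0$ satisfies $p_0\le p_+$ everywhere and $p_0\ge p_->0$ on $\Delta_0$.

(H2) The sites are $x_i=\lambda U_i$, $1\le i\le n$, where $n\ge3$, $\lambda\ge1$ and the $U_i$ are independent with density $p_0$. We put $\delta=\lambda n^{-1/d}$.

(H3) Given the sites, the data vector $Z=(Z_1,\dots,Z_n)^{\mathrm T}$ is Gaussian. It has an unknown constant mean and covariance matrix $\Sigma=(C(|x_i-x_j|))$, where $C$ is an isotropic covariance on $\mathbb R^d$ and $\gamma=C(0)-C$.

Let $\sigma$ be the uniform probability on the unit sphere, and put $\Omega(t)=\int\cos(t\theta_1)\,\sigma(d\theta)$. The classical Bessel asymptotics (Stein, 1993, Chapter VIII) give, for $t$ bounded away from zero,

$$\Omega(t)=\operatorname{Re}\{e^{it}\Psi(t)\},\qquad |\Psi^{(j)}(t)|\le c_jt^{-\nu-j}\quad(j\ge0), \tag{2}$$

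$$\Omega(t)=\kappa t^{-\nu}\cos(t-\nu\pi/2)+O(t^{-\nu-1}),\qquad\kappa>0. \tag{3}$$

A function with $\gamma(0)=0$ is a *valid semivariogram* if, for $s>0$,

$$\gamma(s)=a_0+a_1s^2+\int_{(0,\infty)}(1-\Omega(us))\,F(du), \tag{4}$$

where $a_0,a_1\ge0$ and $F$ is a positive measure integrating $\min(1,u^2)$. This is the general form of a measurable isotropic semivariogram when $d\ge2$; see Gneiting et al. (2001).

We write (1) as $\hat\gamma(s)=Z^{\mathrm T}A(s)Z$, with $A(s)$ symmetric and measurable in the sites. The estimator is *valid* if, for almost all sites and every data vector, it agrees on $R$ with some function (4). Nothing is assumed about how that function depends on the data outside $R$. By polarization, $A(s)$ is then continuous on $R$.

Two classes of processes will be used.

- $\Gamma_\beta^0$ consists of the semivariograms $\gamma_f$ whose covariance is $C(|x|)=\int e^{i\xi\cdot x}f(\xi)\,d\xi$, where $f\ge0$ is radial and
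$$\|f\|_\beta:=\Big(\int f^2\Big)^{1/2}+\int(1+|\xi|)^{\beta-\nu}|f(\xi)|\,d\xi\le1.$$
These have no nugget, and the class does not depend on $R$.
- $\Gamma_\beta$ consists of the semivariograms, with or without nugget, for which $C(0)$, $\int_{\mathbb R^d}C(|x|)^2dx$ and the $\beta$-Hölder norm of $C$ on $[a/2,2b]$ are at most $M$. The Hölder norm involves derivatives up to order $m=\lceil\beta\rceil-1$.

By (2), $|\partial_s^j\Omega(us)|$ is at most a constant times $(1+u)^{j-\nu}$ on $[a/2,2b]$. Interpolating between $j=m$ and $j=m+1$ bounds the $\beta$-Hölder norm of $\Omega(u\,\cdot)$ by a constant times $(1+u)^{\beta-\nu}$. We may therefore fix $M$ so large that $\Gamma_\beta^0\subset\Gamma_\beta$. The same bound shows that smoothness $\nu$ is automatic, an observation that goes back to Schoenberg (1938). Thus nothing is lost by assuming $\beta\ge\nu$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_R$ for the inner product and norm of $L^2(R)$, and $\mathrm{MISE}[\hat\gamma]=E\|\hat\gamma-\gamma\|_R^2$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm and $\preceq$ is the positive semidefinite order. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,\beta,R,M$ and the objects in (H1).

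## 3. Main results

For a quadratic estimator and a spectral density $f$, the bias given the sites is

$$B_f(s)=\operatorname{tr}(A(s)\Sigma_f)-\gamma_f(s).$$

It is linear in $f$, and $E[B_f(s)^2]\le\mathrm{MSE}[\hat\gamma(s)]$ by Jensen's inequality. Put

$$r_n=(\delta^{-1}+\log n)^{-2\beta}.$$

**Theorem 3.1.** *Assume (H1)–(H3). Every valid quadratic estimator satisfies*

$$\sup_{\gamma\in\Gamma_\beta^0}\mathrm{MISE}[\hat\gamma]\ \ge\ \sup_{\gamma_f\in\Gamma_\beta^0}E\|B_f\|_R^2\ \gtrsim\ r_n.$$

The proof is in Section 5.1. It uses neither Gaussianity nor the lower bound on $p_0$. The obstruction is already present for a single process and a single lag.

**Theorem 3.2.** *Assume (H1)–(H3) with $\lambda=\lambda_n$. Let $\hat\gamma_n$ be valid quadratic estimators and let $0<\varepsilon_n\to0$. There exist $\gamma\in\Gamma_\beta^0$ and $s\in R$, not depending on $n$, such that*

$$\limsup_{n\to\infty}\frac{\mathrm{MSE}[\hat\gamma_n(s)]}{\varepsilon_nr_n}=\infty.$$

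This is proved in Section 5.2.

**Remark 3.3.** Take $\beta=3$ and $2\le d\le5$. Every member of $\Gamma_3^0$ is bounded, has three continuous derivatives on $(0,\infty)$ and one at the origin, and has a square integrable covariance. The corresponding Gaussian process therefore satisfies conditions S2, S8 and S9 of García-Soidán et al. (2004), where S9 is read with one of its four locations held fixed.

If $\lambda^d\asymp n^{4/5}$, then $r_n\asymp n^{-6/(5d)}$, which is of larger order than $n^{-4/5}$. Hence no choice of kernel, bandwidth, nodes and least-squares weights, made from the sites alone, gives their estimator (16) both validity for all data and the rate $n^{-4/5}$ for all these processes. The same holds for every other estimator of the form (1).

### 3.1. A valid quadratic estimator

Let $\mathcal P_j$ denote the polynomials on $\mathbb R^d$ of total degree at most $j$. Call a half-open dyadic subcube $\Delta$ of $\lambda\Delta_0$ *good* if its sites carry weights $\omega_i$ such that

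$$0\le\omega_i\le2\delta^d/p_-,\qquad\sum_{x_i\in\Delta}\omega_iP(x_i)=\int_\Delta P\quad\text{for all }P\in\mathcal P_{2m}. \tag{5}$$

If $\lambda\Delta_0$ is not good, set $\tilde\gamma=0$. Otherwise, start from $\lambda\Delta_0$ and keep splitting any cube whose $2^d$ children are all good. This stops, because every good cube contains a site. The result is a partition into good *cells*. In each cell use the weights (5) of least Euclidean norm, and put $\omega_i=0$ for sites outside $\lambda\Delta_0$.

Fix a nonzero smooth function $0\le\tau_0\le1$, compactly supported in the interior of $\Delta_0$. With $\bar Z$ the sample mean, put

$$\tau(x)=\tau_0(x/\lambda),\qquad V=\int\tau^2,\qquad Y_i=\tau(x_i)(Z_i-\bar Z).$$

On each cell let $\tilde Y\in\mathcal P_m$ be the least-squares fit to the $Y_i$ with weights $\omega_i$. Let $\tilde Y=0$ outside $\lambda\Delta_0$. For $s>0$ define

$$\tilde\gamma(s)=\frac1V\sum_i\omega_i(Y_i-\tilde Y(x_i))^2+\frac1{2V}\iint(\tilde Y(x+s\theta)-\tilde Y(x))^2\,dx\,\sigma(d\theta). \tag{6}$$

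Thus $\tilde\gamma$ is the empirical semivariogram of a fitted surface, with the residual sum of squares added as a nugget. The taper is that of Dahlhaus and Künsch (1987), and least squares with exact cubature weights is the hyperinterpolation of Sloan (1995).

**Theorem 3.4.** *Assume (H1)–(H3) and $n\ge\lambda^d$. The estimator (6) is quadratic and valid, and*

$$\sup_{\gamma\in\Gamma_\beta}\ \sup_{s\in R}\mathrm{MSE}[\tilde\gamma(s)]\lesssim\delta^{2\beta}+\lambda^{-d}+\lambda^{-4}.$$

The proof is in Section 5.3.

### 3.2. Minimax rates

We need two benchmarks, both obtained by standard arguments in Section 5.4. Part (ii) is a uniform version of the kernel bounds of Hall and Patil (1994) and García-Soidán et al. (2004).

**Proposition 3.5.** *Assume (H1)–(H3).*

*(i) Every estimator, quadratic or not, has $\sup_{\Gamma_\beta^0}\mathrm{MISE}\gtrsim\lambda^{-d}$.*

*(ii) Suppose that $p_0$ is known, $n\ge\lambda^d$ and $\lambda$ exceeds a constant. The bound*

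$$\sup_{\Gamma_\beta}\mathrm{MISE}\lesssim\lambda^{-d}+(\lambda^d/n^2)^{2\beta/(2\beta+1)}$$

*is attained by a quadratic estimator, and also by a valid estimator.*

Let $\mathcal R_n$ be the infimum of $\sup_\Gamma\mathrm{MISE}$ over the estimators that are both valid and quadratic, where $\Gamma$ is either $\Gamma_\beta^0$ or $\Gamma_\beta$.

**Corollary 3.6.** *Assume (H1)–(H3).*

*(i) Suppose that $\delta\le1/\log n$, and that either $d\le4$ or $\delta^\beta\ge\lambda^{-2}$. Then*

$$\mathcal R_n\asymp\lambda^{-d}+(\lambda^d/n)^{2\beta/d}.$$

*(ii) For every $d\ge2$ and $\lambda\ge1$, one has $\mathcal R_n\gtrsim n^{-2\beta/(2\beta+d)}$. If $d\le4$, this order is attained at $\lambda^d=n^{2\beta/(2\beta+d)}$.*

Part (i) combines Theorems 3.1 and 3.4 with Proposition 3.5(i). For the lower bound in (ii), use Proposition 3.5(i) when $\lambda^d\le n^{2\beta/(2\beta+d)}$. Otherwise $\delta^{-1}\le n^{1/(2\beta+d)}$, and Theorem 3.1 applies. Attainment follows from Theorem 3.4.

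The rate in (ii) is that of Stone (1982) for regression on $d$ variables, although $\gamma$ is a function of one variable.

## 4. Comparison of the rates

Table 1 evaluates the results for three derivatives. The first three columns are exact orders of $\mathcal R_n$, except in the last row, where they are lower bounds. The last column is the upper bound of Proposition 3.5(ii), available once either requirement is dropped.

**Table 1.** Worst-case MISE for $\beta=3$.

| Region | Valid and quadratic, $d=2$ | $d=3$ | $d=4$ | Only one requirement |
|---|---|---|---|---|
| $\lambda^d\asymp n^{4/5}$ | $n^{-3/5}$ | $n^{-2/5}$ | $n^{-3/10}$ | $n^{-4/5}$ |
| Best $\lambda$ for the method | $n^{-3/4}$ | $n^{-2/3}$ | $n^{-3/5}$ | $n^{-12/13}$ |
| $\lambda^d=n$ | $\gtrsim(\log n)^{-6}$ | $\gtrsim(\log n)^{-6}$ | $\gtrsim(\log n)^{-6}$ | $n^{-6/7}$ |

The second row shows that changing the size of the region cannot restore $n^{-4/5}$. The third shows that, at constant sampling density, valid quadratic estimators have no polynomial rate at all.

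The lower bound does not cover weights that depend on the observed values, or estimators that are valid only with high probability. Indeed, it shows that one of these departures, or some other nonlinearity, is needed to retain the kernel rate. We do not determine the exact order of $\mathcal R_n$ when $\delta>1/\log n$, or when $d\ge5$ and $\delta^\beta<\lambda^{-2}$.

## 5. Proofs

### 5.1. Proof of Theorem 3.1

Let $T\ge2$ be an integer and put $I=\{T+1,\dots,2T\}$. We shall show that a valid quadratic estimator cannot respond correctly to all the frequency bands $|\xi|\approx k$, $k\in I$, when $T$ is a large multiple of $\delta^{-1}+\log n$. No implied constant below depends on $T$.

#### 5.1.1. An inequality for valid semivariograms

Fix a nonzero smooth $\chi\ge0$, compactly supported in $(a,b)$, and put

$$\psi_k(s)=\chi(s)\cos(ks-\nu\pi/2).$$

**Lemma 5.1.** *There is a constant $c_1$ such that every valid semivariogram satisfies*

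$$\sum_{k\in I}|\langle\psi_k,\gamma\rangle|\le c_1T^{-\nu}\int_R\gamma.$$

*Proof.* By (4), it suffices to treat the functions $1$, $s^2$ and $1-\Omega(us)$, uniformly in $u>0$. The integral $\int_R(1-\Omega(us))\,ds$ is continuous and positive in $u$. It is of order $u^2$ near zero and tends to $b-a$ at infinity. Hence it is of order $\min(1,u^2)$.

Let $j=\lceil\nu\rceil+2$. The functions $1$, $s^2$ and $u^{-2}(1-\Omega(us))$, $u\le1$, have uniformly bounded derivatives up to order $j$ on $R$. Integrating by parts $j$ times shows that their inner products with $\psi_k$ are $O(T^{-j})$. The sum over $I$ is then $O(T^{-\nu})$.

For $u>1$, the function $s\mapsto u^\nu\Psi(us)$ has uniformly bounded derivatives up to order $j$, by (2). Integration by parts gives

$$|\langle\psi_k,\Omega(u\,\cdot)\rangle|\lesssim u^{-\nu}(1+|k-u|)^{-j}\le T^{-\nu}(1+|k-u|)^{-2},$$

where we used $T<k\le u(1+|k-u|)$. Summing over $k$ completes the proof. ∎

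#### 5.1.2. The test covariances

Fix a smooth radial probability density $\phi$ supported in $|\xi|\le\min(1,1/b)$. Its covariance $C_\phi$ is at least $\cos1$ on $[0,b]$. For $k\in I$, let $f_k$ be the convolution of $\phi$ with the uniform probability on the sphere of radius $k$. Its covariance is $\Omega(ks)C_\phi(s)$, and

$$\int f_k=1,\qquad\sup f_k\lesssim T^{1-d},\qquad f_k(\xi)=0\ \text{ for }|\xi|>3T.$$

Fix an integer $r$ with $2r>d+\beta-\nu$, and introduce also the short-range Matérn density

$$f_*(\xi)=T^{-d}(1+|\xi/T|^2)^{-r}.$$

We attach the subscripts $k$ and $*$ to the corresponding $\gamma$, $\Sigma$ and $B$. These semivariograms are uniformly bounded. Since $\beta\ge\nu$,

$$\|f_k\|_\beta+\|f_*\|_\beta\lesssim T^{\beta-\nu}. \tag{7}$$

By (3) and integration by parts,

$$\langle\psi_k,\gamma_k\rangle=-\frac\kappa2k^{-\nu}\int_R\chi(s)C_\phi(s)s^{-\nu}ds+O(k^{-\nu-1}).$$

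Hence there are constants $c_2>0$ and $T_0$ such that

$$|\langle\psi_k,\gamma_k\rangle|\ge c_2T^{-\nu}\qquad(k\in I,\ T\ge T_0). \tag{8}$$

**Lemma 5.2.** *For every $k\in I$:*

*(a) $(E\|\Sigma_k\|^2)^{1/2}\lesssim\delta^{-d}T^{1-d}+\log n$;*

*(b) $\Sigma_k\preceq c_3\|\Sigma_k\|\,\Sigma_*$ for every configuration of sites, where $c_3$ is a constant.*

*Proof.* Let $\mathcal H=L^2(f_k(\xi)d\xi)$. The functions $v_j(\xi)=e^{-i\xi\cdot x_j}$ are unit vectors in $\mathcal H$, with Gram matrix $\Sigma_k$. Thus the operator $S=\sum_jv_j\otimes v_j$ has norm $\|\Sigma_k\|$. For $g\in\mathcal H$ put $G(x)=\int e^{i\xi\cdot x}g(\xi)f_k(\xi)\,d\xi$. Then

$$\sum_j|G(x_j)|^2=\langle Sg,g\rangle_{\mathcal H}\le\|\Sigma_k\|\,\|g\|_{\mathcal H}^2. \tag{9}$$

(a) We follow the argument of Rudelson (1999). By Plancherel's theorem,

$$E\langle Sg,g\rangle_{\mathcal H}\le p_+\delta^{-d}\int|G|^2\lesssim\delta^{-d}\int|g|^2f_k^2\lesssim\delta^{-d}T^{1-d}\|g\|_{\mathcal H}^2.$$

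So $\|ES\|\lesssim\delta^{-d}T^{1-d}$.

Let $\epsilon_j$ be independent random signs. For Hermitian matrices $H_j$ of order at most $n$, the tail bound in Tropp (2015, Theorem 4.1.1) integrates to

$$E\Big\|\sum_j\epsilon_jH_j\Big\|^2\le2(1+\log2n)\Big\|\sum_jH_j^2\Big\|.$$

Given the sites, apply this to $H_j=v_j\otimes v_j$ on the span of the $v_j$. Here $H_j^2=H_j$. By symmetrization, the finite number $y=(E\|S\|^2)^{1/2}$ satisfies

$$y\le\|ES\|+2\{2(1+\log2n)\,y\}^{1/2}.$$

This proves (a).

(b) Fix $z\in\mathbb R^n$ and put $\hat z(\xi)=\sum_jz_je^{i\xi\cdot x_j}$. Then

$$z^{\mathrm T}\Sigma_kz=\int|\hat z|^2f_k=\sup_{\|g\|_{\mathcal H}\le1}\Big|\sum_jz_jG(x_j)\Big|^2.$$

Take $\|g\|_{\mathcal H}\le1$. Apply (9) to $(i\xi/T)^\alpha e^{i\xi\cdot y}g(\xi)$, recalling that $|\xi|\le3T$ on the support of $f_k$. This gives

$$\sum_j|T^{-|\alpha|}\partial^\alpha G(x_j+y)|^2\lesssim\|\Sigma_k\|\qquad(y\in\mathbb R^d,\ |\alpha|\le r). \tag{10}$$

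Let $\zeta$ be the indicator of the union of the balls of radius $1/T$ about the sites, convolved with a standard mollifier of radius $1/T$. Then $\zeta(x_j)=1$, the support of $\zeta$ lies within $2/T$ of the sites, and $|\partial^\alpha\zeta|\lesssim T^{|\alpha|}$. Let $W$ be the Fourier transform of $\zeta G$. Fourier inversion and the Cauchy–Schwarz inequality give

$$\Big|\sum_jz_jG(x_j)\Big|^2=\Big|(2\pi)^{-d}\int W\hat z\Big|^2\le(z^{\mathrm T}\Sigma_*z)\int\frac{|W|^2}{f_*}.$$

By Plancherel's theorem, Leibniz's rule and (10),

$$\begin{aligned}
\int\frac{|W|^2}{f_*}&\lesssim T^d\sum_{|\alpha|\le r}\int|T^{-|\alpha|}\partial^\alpha(\zeta G)|^2\\
&\lesssim T^d\sum_{|\alpha|\le r}\int_{|y|\le2/T}\sum_j|T^{-|\alpha|}\partial^\alpha G(x_j+y)|^2dy\ \lesssim\ \|\Sigma_k\|.
\end{aligned}$$

This proves (b). ∎

#### 5.1.3. A matrix consequence of validity

Fix the sites, and put

$$Q=\int_RA(s)\,ds,\qquad M_k=\int_R\psi_k(s)A(s)\,ds.$$

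Apply Lemma 5.1 to the estimate produced by an arbitrary data vector $z$. We obtain

$$\sum_{k\in I}|z^{\mathrm T}M_kz|\le c_1T^{-\nu}z^{\mathrm T}Qz\qquad(z\in\mathbb R^n). \tag{11}$$

In particular, $Q\succeq0$ and each $M_k$ vanishes on the kernel of $Q$. We can therefore write

$$M_k=c_1T^{-\nu}Q^{1/2}N_kQ^{1/2},$$

with $N_k$ symmetric and zero on that kernel. By (11), $\|\sum_k\epsilon_kN_k\|\le1$ for every choice of signs. Squaring and averaging over the signs yields

$$\sum_{k\in I}N_k^2\preceq\mathrm{Id}. \tag{12}$$

Let $X_k=Q^{1/2}\Sigma_kQ^{1/2}$ and $X_*=Q^{1/2}\Sigma_*Q^{1/2}$. The Cauchy–Schwarz inequality for the trace and Lemma 5.2(b) give

$$\{\operatorname{tr}(N_kX_k)\}^2\le\operatorname{tr}X_k\,\operatorname{tr}(N_k^2X_k)\le c_3\|\Sigma_k\|\operatorname{tr}X_k\,\operatorname{tr}(N_k^2X_*).$$

Take square roots and sum over $k$. The Cauchy–Schwarz inequality and (12) then give

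$$T^\nu\sum_{k\in I}|\operatorname{tr}(M_k\Sigma_k)|\lesssim(\operatorname{tr}X_*)^{1/2}\Big(\sum_{k\in I}\|\Sigma_k\|\operatorname{tr}X_k\Big)^{1/2}. \tag{13}$$

#### 5.1.4. Order of the bias

Suppose that $E\|B_f\|_R^2\le\eta^2T^{-2\beta}$ throughout $\Gamma_\beta^0$, where $\eta\le1$ and $T\ge T_0$. By linearity and (7),

$$E\|B_k\|_R^2+E\|B_*\|_R^2\lesssim\eta^2T^{-2\nu}. \tag{14}$$

We have $\operatorname{tr}(M_k\Sigma_k)=\langle\psi_k,\gamma_k+B_k\rangle$. By (8) and (14), if $\eta$ is a sufficiently small constant, the left side of (13) has expectation at least $c_2T/2$.

On the other hand, $\operatorname{tr}X_k=\int_R(\gamma_k+B_k)$, and similarly for $X_*$. These traces have bounded second moments, by (14). Taking expectations in (13) and applying the Cauchy–Schwarz inequality twice, we get

$$T\lesssim\Big(\sum_{k\in I}(E\|\Sigma_k\|^2)^{1/2}\Big)^{1/2}.$$

By Lemma 5.2(a), this implies

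$$1\lesssim(\delta T)^{-d}+\frac{\log n}{T}.$$

The last inequality is false for $T=\lceil K_0(\delta^{-1}+\log n)\rceil$ when $K_0$ is a sufficiently large constant. For this $T$, therefore,

$$\sup_{\Gamma_\beta^0}E\|B_f\|_R^2>\eta^2T^{-2\beta}\gtrsim r_n.\qquad∎$$

### 5.2. Proof of Theorem 3.2

Let $\mathcal X$ be the Banach space of real radial functions with $\|f\|_\beta<\infty$. Extend the conditional bias $B_{n,f}$ of $\hat\gamma_n$ linearly to $\mathcal X$, and put

$$N(f,s)=\sup_n\ (\varepsilon_nr_n)^{-1/2}\{E[B_{n,f}(s)^2]\}^{1/2}.$$

Suppose that the conclusion fails. For each $(f,s)$ with $f\ge0$, the terms of this supremum are then bounded from some index $n_0(f,s)$ onwards. Splitting $f$ into its positive and negative parts extends this to all $f\in\mathcal X$. Let $N_j$ denote the same supremum restricted to $n\ge j$. The sets $\{N_j\le j\}$, $j\ge3$, thus cover $\mathcal X\times R$.

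For fixed sites, $B_{n,f}(s)$ is jointly continuous in $(f,s)$. By Fatou's lemma each $N_j$ is lower semicontinuous, so these sets are closed. By Baire's theorem, one of them contains the product of a ball in $\mathcal X$ and a nondegenerate closed interval $R'\subset R$.

Since $N_j(\cdot,s)$ is even, homogeneous and subadditive, it is bounded on the unit ball of $\mathcal X$, uniformly in $s\in R'$. Consequently

$$\sup_{\Gamma_\beta^0}E\|B_{n,f}\|_{R'}^2=O(\varepsilon_nr_n).$$

This contradicts Theorem 3.1 applied on $R'$. ∎

### 5.3. Proof of Theorem 3.4

The right side of (6) is a quadratic form in $Z$ that is unchanged by adding a constant to the data. Hence it has the form (1). Its first term is a nonnegative constant. By Plancherel's theorem, its second term is

$$(2\pi)^{-d}V^{-1}\int(1-\Omega(s|\xi|))\,|\mathcal F\tilde Y(\xi)|^2d\xi,$$

where $\mathcal F$ is the Fourier transform. So $\tilde\gamma$ is valid.

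#### 5.3.1. Order of the cell sizes

Let $\Delta\subset\lambda\Delta_0$ be a cube of side $\ell$. We claim that

$$P(\Delta\text{ is not good})\lesssim\exp\{-c(\ell/\delta)^d\}. \tag{15}$$

The argument uses concentration of an empirical Gram matrix, as in Cohen et al. (2013).

The intensity $\rho(x)=\delta^{-d}p_0(x/\lambda)$ is at least $p_-\delta^{-d}$ on $\Delta$. Let $\pi(x)$ be the vector of an orthonormal basis of $\mathcal P_{2m}$ for the uniform probability on $\Delta$, with first entry $1$. By scaling, $|\pi|\lesssim1$ on $\Delta$. The matrix

$$\hat G=\ell^{-d}\sum_{x_i\in\Delta}\frac{\pi(x_i)\pi(x_i)^{\mathrm T}}{\rho(x_i)}$$

has mean $\mathrm{Id}$. Each entry is a sum of independent terms of size $O((\delta/\ell)^d)$, with total variance $O((\delta/\ell)^d)$. By Bernstein's inequality, $\|\hat G-\mathrm{Id}\|$ is below any given small constant, except on an event whose probability obeys the bound in (15).

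Outside that event, put $\omega_i=e_1^{\mathrm T}\hat G^{-1}\pi(x_i)/\rho(x_i)$. Then $|\omega_i\rho(x_i)-1|\le1$, and

$$\sum_{x_i\in\Delta}\omega_i\pi(x_i)=\ell^de_1=\int_\Delta\pi.$$

These weights satisfy (5), which proves (15).

In particular, the event that $\lambda\Delta_0$ is not good has probability $O(e^{-cn})$. It contributes $O(1/n)=O(\lambda^{-d})$ to the risk. From now on we work on its complement $\mathcal E$.

Let $\ell(x)$ be the side of the cell containing $x$. If $\ell(x)=\ell$, the dyadic cube of side $\ell$ containing $x$ has a child that is not good. Summing (15) over the dyadic sides gives

$$\sup_{x\in\lambda\Delta_0}E[\ell(x)^{2\beta}1_{\mathcal E}]\lesssim\sum_\ell\ell^{2\beta}e^{-c'(\ell/\delta)^d}\lesssim\delta^{2\beta}. \tag{16}$$

#### 5.3.2. Order of the variance and of the centring error

By (5), $\int\tilde Y^2=\sum_i\omega_i\tilde Y(x_i)^2$. The least-squares residuals are orthogonal to the fit, so (6) becomes

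$$V\tilde\gamma(s)=\sum_i\omega_iY_i^2-\iint\tilde Y(x)\tilde Y(x+s\theta)\,dx\,\sigma(d\theta). \tag{17}$$

Also $\int\tilde Y^2\le\sum_i\omega_iY_i^2$, and hence $0\le V\tilde\gamma(s)\le2\sum_i\omega_iY_i^2$.

Let $A_0$ be the matrix of the same quadratic form when $\bar Z$ is not subtracted. Since $V\asymp\lambda^d$ and $\omega_i\lesssim\delta^d$, we have $\|A_0\|\lesssim1/n$. Let $J$ be the orthogonal projection onto constant vectors. Then

$$A=(\mathrm{Id}-J)A_0(\mathrm{Id}-J),\qquad A-A_0=-JA_0-(\mathrm{Id}-J)A_0J.$$

As $J$ has rank one, $\|A-A_0\|_F\le2\|A_0\|$. Given the sites, the variance of $\tilde\gamma(s)$ is $2\operatorname{tr}(A\Sigma A\Sigma)$. Both this variance and $\{\operatorname{tr}((A-A_0)\Sigma)\}^2$ are therefore $O(n^{-2}\|\Sigma\|_F^2)$. Finally,

$$n^{-2}E\|\Sigma\|_F^2\le\frac{C(0)^2}{n}+p_+\lambda^{-d}\int C(|x|)^2dx\lesssim\lambda^{-d}. \tag{18}$$

#### 5.3.3. Order of the bias

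It remains to compare $\operatorname{tr}(A_0\Sigma)$ with $\gamma(s)$. Let $\Pi_\Delta$ be the reproducing kernel of $\mathcal P_m$ in $L^2(\Delta)$. By (5), the fit is $\tilde Y(x)=\sum_iL_i(x)Y_i$. Here $L_i(x)=\omega_i\Pi_\Delta(x,x_i)$ if $x$ and $x_i$ lie in the same cell $\Delta$, and $L_i(x)=0$ otherwise.

These coefficients reproduce $\mathcal P_m$. They also satisfy $\sum_i|L_i(x)|\lesssim1$, because $|\Pi_\Delta|\lesssim1/|\Delta|$ and the weights in $\Delta$ sum to $|\Delta|$.

Put $H(x,y)=\tau(x)\tau(y)C(|x-y|)$. For $x,y\in\lambda\Delta_0$ with $|x-y|\in R$,

$$\Big|\sum_{i,j}L_i(x)L_j(y)H(x_i,x_j)-H(x,y)\Big|\lesssim\ell(x)^\beta+\ell(y)^\beta. \tag{19}$$

To see this, suppose first that $\sqrt d\,(\ell(x)+\ell(y))\le a/2$. Then $H$ has bounded $\beta$-Hölder norm on the product of the two cells. Its Taylor polynomial of degree $m$ at $(x,y)$ is reproduced, and the remainder gives (19). In the other case, the left side of (19) is bounded and the right side is bounded away from zero.

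If $x$ or $y$ lies outside $\lambda\Delta_0$, both terms on the left of (19) vanish. A Taylor expansion in each cell also gives

$$\Big|\sum_i\omega_i\tau(x_i)^2-V\Big|\lesssim\int_{\lambda\Delta_0}\ell(x)^\beta dx.$$

Let $t(s)=V^{-1}\iint\tau(x)\tau(x+s\theta)\,dx\,\sigma(d\theta)$. Inserting these estimates in (17), we obtain

$$|\operatorname{tr}(A_0\Sigma)-C(0)+t(s)C(s)|\lesssim\lambda^{-d}\int_{\lambda\Delta_0}\ell(x)^\beta dx.$$

By Jensen's inequality and (16), the right side has second moment $O(\delta^{2\beta})$ on $\mathcal E$. Moreover,

$$0\le1-t(s)=\frac1{2V}\iint(\tau(x+s\theta)-\tau(x))^2\,dx\,\sigma(d\theta)\le\frac{s^2}{2V}\int|\nabla\tau|^2\lesssim\lambda^{-2}.$$

Together with (18), this proves the theorem. ∎

### 5.4. Proof of Proposition 3.5

(i) Let $\varphi\ge0$ be the spectral density of a nonzero smooth radial covariance supported in $|x|\le a/2$. Put $\Lambda=\lambda\operatorname{diam}D_0+2a+1$ and $t=\Lambda^{-d/2}$. For a small constant $c$, the densities $c\varphi$ and $c(\varphi+t\varphi^2)$ define members of $\Gamma_\beta^0$. Both covariances are supported in $|x|\le a$, so the two semivariograms differ on $R$ by the constant $ct\int\varphi^2$.

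On $\lambda D_0$, each centred process has the same law as the periodic process obtained by periodizing its covariance with period $\Lambda$. The periodic processes have independent Gaussian Fourier coefficients, with variance ratios $1+t\varphi(2\pi k/\Lambda)$, $k\in\mathbb Z^d$. The Kullback–Leibler divergence between the two laws of the data is therefore at most

$$\frac{t^2}{4}\sum_{k\in\mathbb Z^d}\varphi(2\pi k/\Lambda)^2\lesssim t^2\Lambda^d=1.$$

The two-point bound (Tsybakov, 2009, Theorem 2.2) gives a risk of order at least $t^2\asymp\lambda^{-d}$.

(ii) Let $q$ be the density of $|x_1-x_2|$. By (H1), $q\asymp\lambda^{-d}$ on $[a/2,2b]$ for large $\lambda$. Let $K$ be a bounded kernel on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,m$. For $h\le a/2$ put

$$\check\gamma(s)=\frac12\sum_{i\ne j}k_{ij}(Z_i-Z_j)^2,\qquad k_{ij}=\frac{K((s-|x_i-x_j|)/h)}{n(n-1)\,h\,q(|x_i-x_j|)}.$$

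The bias is $O(h^\beta)$. Also $E[\,|k_{12}|\mid x_1]\lesssim n^{-2}$ and $E[k_{12}^2]\lesssim n^{-4}\lambda^d/h$. In the variance, identical pairs of indices therefore contribute $O(\lambda^d/(n^2h))$, and pairs sharing one index contribute $O(1/n)$.

For disjoint pairs, the conditional means given the sites are independent. Writing $C_{ij}=C(|x_i-x_j|)$, the covariance of two such terms is thus a constant multiple of

$$E[k_{12}k_{34}(C_{13}+C_{24}-C_{14}-C_{23})^2]=O(n^{-4}\lambda^{-d}).$$

Hence $\mathrm{MSE}[\check\gamma(s)]\lesssim h^{2\beta}+\lambda^d/(n^2h)+\lambda^{-d}$. The choice $h=(a/2)(\lambda^d/n^2)^{1/(2\beta+1)}$ gives the stated bound.

Finally, the restrictions to $R$ of valid semivariograms form a closed convex cone in $L^2(R)$. Indeed, normalize the functions $1-\Omega(us)$ to have integral one over $R$. They form a continuous curve indexed by $u\in[0,\infty]$, whose endpoints are multiples of $s^2$ and $1$. By (4), the cone consists of the mixtures of this curve by finite measures, and the total mass of the measure is $\int_R\gamma$. Closedness follows from weak compactness. The projection of $\check\gamma$ onto this cone is valid and is no farther from $\gamma$ in $L^2(R)$. ∎
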